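\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\title[Neural networks and the category of the target]{Neural networks on quasi-Polish spaces and the Lusternik--Schnirelmann category of the target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
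\DeclareMathOperator{\cat}{cat}
\DeclareMathOperator{\acat}{acat}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\hur}{hur}
\DeclareMathOperator{\id}{id}


\begin{document}

\begin{abstract}
Galimberti proved that a Tychonoff space carries a universal family of real valued architectures, specified by finitely many parameters and continuous in them, exactly when it is quasi-Polish. For targets without a linear structure, his networks are discontinuous: they switch among an unbounded number of constants. We determine how far this can be improved when the constants are replaced by continuous maps on the whole input space (``experts''), taken from an arbitrary family of the above kind. If the target $\Y$ is a compact connected manifold, or any compact connected absolute neighborhood retract, the least number of experts that suffices on all quasi-Polish spaces is the Lusternik--Schnirelmann category of $\Y$. The lower bound holds on a connected open subset of every non-separable Banach space, for any switching rule and at a fixed accuracy, whereas one expert suffices on every separable metrizable space. In particular, some open subset of $\ell^\infty$ carries no universal family of this kind consisting of continuous circle valued maps. The proof rests on a nilpotence theorem for self-maps of finite complexes. We also identify the optimal number of experts for every quasi-Polish target, with the error measured through its separating sequence; in this generality the extremal input space is locally compact.
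\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By the theorems of Cybenko \cite{Cybenko} and Hornik \cite{Hornik}, neural networks with one hidden layer are dense in $C(\R^d)$ for uniform convergence on compact sets. This fact has since been carried over to many infinite-dimensional input spaces, among them Fr\'echet spaces \cite{BDG}. Galimberti \cite{Gal} identified a natural endpoint of this development. A topological space $\X$ is called \emph{quasi-Polish} if countably many continuous real functions separate its points. The class contains all separable metric spaces, and also non-separable Banach spaces such as $\ell^\infty$, $L^\infty(\R^d)$, $BV(0,1)$ and $C^\alpha([0,1])$. On each such space he constructed scalar networks which are universal, have finitely many parameters, and depend continuously on them. We call a family with the last two properties \emph{stable}. Conversely, he showed that a Tychonoff space with a stable universal family is quasi-Polish.

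The picture is less complete when the output lies in a second quasi-Polish space $\Y$, for instance when one predicts an angle or a rotation. The networks of \cite[Subsection 4.3]{Gal} choose, by a nearest point rule, one of $R$ points of $\Y$. They are in general only Borel measurable, and $R$ grows without bound as the error decreases. The converse in \cite[Section 5]{Gal} is confined to real outputs. One may therefore ask whether a better architecture would remove the discontinuities and, if not, how many continuous pieces it would need.

In the present paper we answer both questions. Let $\ex(\X,\Y)$ be the least $m$ for which some stable family of continuous maps $\X\to\Y$ has the following property: every continuous map can be approximated on every compact set by switching among $m$ members of the family, called \emph{experts}. Nothing is assumed about the form of the experts or about the switching rule. Thus $\ex(\X,\Y)=1$ means that a stable universal family of continuous maps exists. Let $\cat(\Y)$ be the least number of open sets, each contractible within $\Y$, that cover $\Y$. For every compact connected absolute neighborhood retract (ANR) $\Y$, in particular for every compact connected manifold, we prove that
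\begin{equation}\label{eq: intro}
\max_{\X\text{ quasi-Polish}}\ex(\X,\Y)=\cat(\Y).
\end{equation}
The upper bound is attained by the networks of \cite{Gal}, followed by $\cat(\Y)$ fixed decoders.

Our main result, Theorem \ref{thm: open}, is the lower bound, and it requires no local irregularity of the input space. \emph{Every} non-separable Banach space has a connected open subset $\X$ such that $\ex(\X,\Y)\ge\cat(\Y)$ for all these targets simultaneously. For example, given a stable family of continuous maps $\X\to SO(3)$, there are a continuous target function and a compact set on which any three members of the family are, at some common input, all wrong by $180$ degrees. On separable metrizable spaces one expert is always enough. Hence, among Banach spaces, the obstruction appears exactly when separability is lost.

For an arbitrary quasi-Polish target, with the error measured as in \cite{Gal}, we prove \eqref{eq: intro} with an approximate version of the category on the right hand side (Theorems \ref{thm: upper} and \ref{thm: lower general}). Here the maximum is attained on a locally compact space. The value is infinite for the torus $\mathbb T^\N$, so for general targets the number of pieces in \cite{Gal} cannot be bounded.

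The idea of the main proof is as follows. We place uncountably many homotopy copies of $\Y$ inside $\X$, each of which can be mapped back to $\Y$ by a homotopy equivalence that extends to $\X$. We link the copies by products and by divisibility relations in the homotopy groups. These links force any \emph{single} continuous map $\X\to\Y$ to induce, on all but countably many copies, a self-map of $\Y$ with a null-homotopic iterate. A stable family is separable, so there is one copy on which all its members behave in this way. On that copy, an expert can be accurate only on a set which is contractible within $\Y$.

\subsection{Related literature and comparison with other results}

The equality $\ex(\X,\Y)=1$ says that $C(\X,\Y)$ is separable for compact convergence. For real valued functions on Tychonoff spaces, separability was characterized by Warner \cite{Warner}, and his condition is equivalent to being quasi-Polish. Extensions to other cardinals and to certain other ranges are due to Vidossich \cite{Vidossich} and Noble \cite{Noble}. The second countable case is due to Michael \cite{Michael}. Our result implies that Warner's sufficient condition remains valid for a compact connected ANR range exactly when the range is contractible.

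Topological obstructions are known for particular manifold valued architectures. Kratsios and Papon \cite{KP} related universality to homotopy classes, and showed that models built from a single chart approximate only null-homotopic maps. The work closest to ours is by Xiang and Li \cite{XL}. They introduced self-selecting ensembles, and proved that four continuous maps are necessary and sufficient to convert rotation matrices into quaternions. Our upper bound uses the same covering idea as their ensembles. Counting branches by means of covers goes back to Schwarz \cite{Schwarz} and Smale \cite{Smale}.

The lower bounds in \cite{KP,XL} concern either a prescribed output representation or a task with no continuous solution. Their input spaces are separable manifolds, on which some stable family of continuous maps is universal (Proposition \ref{prop: one expert}). In our lower bounds the function to be learned is continuous, and all stable families are treated at once. We are not aware of an earlier lower bound of this kind on quasi-Polish spaces.

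Three of our tools have known origins. Lemma \ref{lemma: group} is a relative of Specker's theorem \cite{Specker}. Its proof uses a pigeonhole argument on the branches of a tree, familiar from the construction of almost free groups of size $\aleph_1$ (see \cite{GS}). The locally compact space in Theorem \ref{thm: lower general} is built with van Douwen's technique \cite{vD}. The proof of the nilpotence theorem adapts the Hopf--Borel analysis of $H$-spaces to a mapping telescope.

\subsection{Outline}
Section \ref{sec: prelim} fixes the notation and states the results we quote. Section \ref{sec: arch} defines architectures with several experts. Section \ref{sec: main} determines the optimal number of experts for each target. Section \ref{sec: open} proves the lower bound on open subsets of Banach spaces. The nilpotence theorem used there is proved in the Appendix.

\section{Preliminaries}\label{sec: prelim}

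\subsection{Notation and conventions}
\begin{itemize}
\item $\N=\{1,2,\dots\}$, and $\mathfrak c$ is the cardinality of $\R$. We use no set-theoretic assumption beyond the usual axioms.
\item $V=\ell^2(\N)$, with canonical basis $(e_l)_l$. We identify $\R^N$ with the span of $e_1,\dots,e_N$, and $\Pi_N$ is the orthogonal projection onto it.
\item $\Q=\{z\in V;\,0\le z_l\le 1/l\text{ for all }l\}$ is the Hilbert cube. The coordinatewise truncation $P_\Q:V\to\Q$ is a $1$-Lipschitz retraction.
\item The symbol $\simeq$ means ``homotopic''. Simplicial complexes carry the weak topology, so every compact subset lies in a finite subcomplex. Their base points are vertices.
\item $\hur:\pi_n\to H_n(\,\cdot\,;\Z)$ is the Hurewicz homomorphism.
\item A continuous self-map $u$ is \emph{nilpotent} if some iterate $u^N$, $N\in\N$, is null-homotopic.
\end{itemize}

\subsection{Quasi-Polish spaces and scalar networks}

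A space $\X$ is quasi-Polish if and only if there is a continuous injection $F:\X\to\Q$. We fix one, and likewise an injection $H:\Y\to\Q$ for the target. Both restrict to homeomorphisms on compact sets. As in \cite{Gal}, errors are measured by
\[
d_H(y,y')=\norm{H(y)-H(y')}_V .
\]
The set $C(\X,\Y)$ carries the topology of $d_H$-uniform convergence on compact sets. If $\Y$ is compact, then $d_H$ induces its topology, and any other compatible metric gives the same topology on $C(\X,\Y)$.

Throughout, the activation function is fixed and satisfies the following conditions from \cite{BDG,Gal}.

\begin{Assumption}\label{ass}
The map $\sigma:V\to V$ is Lipschitz and has bounded range. There are $0\ne\psi\in V'$ and $u_+,u_-,u_0\in V$, with one of $u_\pm$ outside the span of the other two vectors, such that $\sigma(\lambda z)$ tends to $u_+$, $u_-$ or $u_0$ as $\lambda\to\infty$, according as $\psi(z)$ is positive, negative or zero.
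\end{Assumption}

A \emph{scalar network} is a function
\[
\mathcal N(x)=\sum_{j=1}^J\big(a_j,\sigma(A_j\Pi_NF(x)+b_j)\big)_V,\qquad J,N\in\N,\quad a_j,b_j\in\R^N,\quad A_j\in\R^{N\times N}.
\]
The next statement is the only approximation result that we take from \cite{Gal}.

\begin{theorem}[{\cite[Proposition 5.5]{Gal}}]\label{thm: Gal}
On a quasi-Polish space $\X$, the scalar networks are dense in $C(\X)$ for uniform convergence on compact sets. For fixed $J$ and $N$, they depend continuously on $(a_j,A_j,b_j)_j$ in this topology.
\end{theorem}

\subsection{A primer on retracts and category}

A metrizable space is an ANR if it is a neighborhood retract of every metrizable space which contains it as a closed set. Compact manifolds, with or without boundary, and finite simplicial complexes are ANRs.

The Lusternik--Schnirelmann category $\cat(\Y)$ is the least size of an open cover of $\Y$ by sets whose inclusions into $\Y$ are null-homotopic. With this normalization, $\cat(\Y)=1$ means that $\Y$ is contractible. The category is a homotopy invariant, and for $n\ge1$
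\[
\cat(S^n)=2,\qquad \cat(\mathbb T^n)=\cat(\R P^n)=n+1,\qquad\cat(SO(3))=4 .
\]
See \cite{CLOT}, where the normalization is smaller by one. We use the following facts.

\begin{enumerate}
\item[(T1)] A compact metric ANR $(\Y,d)$ has a \emph{homotopy radius}: a number $\varepsilon_0>0$ such that two continuous maps $f,f'$ into $\Y$ are homotopic whenever $d(f(x),f'(x))<\varepsilon_0$ for all $x$ \cite[Chapter IV, \S1]{Hu}. For a closed Riemannian manifold one can take the injectivity radius, by moving along minimal geodesics.
\item[(T2)] (Borsuk) Let $A$ be closed in a metrizable space $M$, and let $\Y$ be an ANR. If a continuous map $A\to\Y$ is homotopic to one that extends continuously to $M$, then it extends too \cite[Chapter IV, \S2]{Hu}.
\item[(T3)] (West) A compact ANR is homotopy equivalent to a finite simplicial complex \cite{West}.
\item[(T4)] (Toru\'nczyk) Infinite-dimensional Banach spaces of the same density character are homeomorphic \cite{Tor}.
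\item[(T5)] For every path-connected based space $P$ there are a connected simplicial complex $M$ and a based map $w:M\to P$ with the following property. For each based CW complex $A$, composition with $w$ is a bijection from the based homotopy classes of maps $A\to M$ to those of maps $A\to P$ \cite[Propositions 4.13 and 4.22, Theorem 2C.5]{Hatcher}.
\end{enumerate}

\section{Architectures with several experts}\label{sec: arch}

We first describe the families to which our lower bounds apply. Here $\X$ may be any topological space. The first definition is the $\Y$-valued form of \cite[Definition 5.4]{Gal}.

\begin{definition}
A family $\Phi\subset C(\X,\Y)$ is \textbf{stable} if
\[
\Phi=\bigcup_{r\in\N}\{\phi^{(r)}(\cdot,\theta);\,\theta\in\Theta^{(r)}\},
\]
where each $\Theta^{(r)}$ is a subset of a Euclidean space, and $\theta\mapsto\phi^{(r)}(\cdot,\theta)$ is continuous from $\Theta^{(r)}$ to $C(\X,\Y)$.
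\end{definition}

\begin{definition}
A family $\Phi\subset C(\X,\Y)$ is \textbf{$m$-universal} if, for all $g\in C(\X,\Y)$, compact $\K\subset\X$ and $\varepsilon>0$, there are $h_1,\dots,h_m\in\Phi$ with
\begin{equation}\label{eq: m-universal}
\min_{1\le i\le m}d_H(h_i(x),g(x))<\varepsilon,\qquad x\in\K.
\end{equation}
We denote by $\ex(\X,\Y)\in\N\cup\{\infty\}$ the least $m$ for which a stable $m$-universal family exists.
\end{definition}

The minimum in \eqref{eq: m-universal} corresponds to a switching rule that knows $g$. A lower bound on $\ex$ therefore applies to every switching rule.

\begin{lemma}\label{lemma: countable}
Every stable family has a countable dense subfamily. Consequently, $\ex(\X,\Y)\le m$ if and only if there is a countable $m$-universal family.
\end{lemma}
\begin{proof}
Restrict the parameters to a countable dense subset of each $\Theta^{(r)}$. By the triangle inequality, a dense subfamily of an $m$-universal family is $m$-universal. Conversely, a countable family is stable, with each $\Theta^{(r)}$ a single point.
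\end{proof}

Next we define the architectures which attain our upper bounds. Let $\X$ be quasi-Polish. An \emph{encoder} is a map
\[
\mathcal E:\X\to\Q,\qquad\mathcal E(x)=P_\Q\Big(\sum_{l=1}^{n}\mathcal N^{(l)}(x)e_l\Big),
\]
where the $\mathcal N^{(l)}$ are scalar networks. A \emph{decoder} is an element of $C(\Q,\Y)$. Given decoders $D_1,\dots,D_m$ and $z\in\Q$, let $i(z)$ be the least index $i$ which minimizes $\norm{H(D_i(z))-z}_V$. The associated \textbf{gated network} is
\begin{equation}\label{eq: gated}
\mathcal M(x)=D_{i(z)}(z),\qquad z=\mathcal E(x).
\end{equation}
It coincides with the continuous expert $D_i\circ\mathcal E$ on the Borel set where $i(\mathcal E(x))=i$. For constant decoders, $i(z)$ is the nearest point rule of \cite[Lemma 4.11]{Gal}.

The Banach space $C(\Q,V)$ is separable. We may therefore fix a countable set $\mathcal D$ of decoders which is dense in $C(\Q,\Y)$ for the uniform $d_H$-distance. It depends only on $\Y$ and $H$. The experts $D\circ\mathcal E$ with $D\in\mathcal D$ form a stable family, by Theorem \ref{thm: Gal} and the uniform continuity of each $H\circ D$.

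\begin{definition}
The \textbf{approximate category} $\acat_H(\Y)\in\N\cup\{\infty\}$ is the least $m$ such that, for all compact $C\subset\Y$ and $\eta>0$, there are decoders $D_1,\dots,D_m$ with
\begin{equation}\label{eq: acat}
\min_{1\le i\le m}d_H\big(D_i(H(y)),y\big)\le\eta,\qquad y\in C.
\end{equation}
\end{definition}

\section{Main results}\label{sec: main}

\subsection{The optimal number of experts: quasi-Polish targets}

\begin{theorem}\label{thm: upper}
Let $\X$ and $\Y$ be quasi-Polish, with $m=\acat_H(\Y)<\infty$. For all $g\in C(\X,\Y)$, compact $\K\subset\X$ and $\varepsilon>0$, there is a gated network $\mathcal M$ with $m$ decoders from $\mathcal D$ such that $d_H(\mathcal M(x),g(x))<\varepsilon$ on $\K$. In particular, $\ex(\X,\Y)\le\acat_H(\Y)$.
\end{theorem}
\begin{proof}
By density, we can choose $D_1,\dots,D_m\in\mathcal D$ which satisfy \eqref{eq: acat} for $C=g(\K)$ and $\eta=\varepsilon/2$. Let $\omega$ be a common modulus of continuity of the maps $H\circ D_i$, and choose $\delta>0$ with $\omega(\delta)+2\delta<\varepsilon/2$.

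Take $n$ with $\sum_{l>n}l^{-2}<\delta^2/2$. By Theorem \ref{thm: Gal}, the first $n$ coordinates of $H\circ g$ can be approximated on $\K$ within $\delta/\sqrt{2n}$ by scalar networks. This gives an encoder with $\norm{\mathcal E(x)-H(g(x))}_V\le\delta$ on $\K$.

Let $x\in\K$ and $z=\mathcal E(x)$. The index $i$ provided by \eqref{eq: acat} for $y=g(x)$ satisfies
\[
\norm{H(D_i(z))-z}_V\le\omega(\delta)+\eta+\delta .
\]
The same bound then holds for $i(z)$. Hence $d_H(\mathcal M(x),g(x))\le\omega(\delta)+\eta+2\delta<\varepsilon$.
\end{proof}

No other stable architecture does better on the whole class of quasi-Polish spaces.

\begin{theorem}\label{thm: lower general}
There is a locally compact quasi-Polish space $\X_0$ such that $\ex(\X_0,\Y)=\acat_H(\Y)$ for every quasi-Polish space $\Y$ with injection $H$.
\end{theorem}
\begin{proof}
Let $S\subset[0,1]$ be a Bernstein set, so that both $S$ and its complement meet every uncountable closed subset of $[0,1]$. Such a closed set contains $\mathfrak c$ disjoint Cantor sets, so both intersections have cardinality $\mathfrak c$.

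Let $\mathcal A$ be the family of countable subsets of $S$ with uncountable closure. It has at most $\mathfrak c$ members. By transfinite recursion, choose pairwise distinct points $t_A\in\overline A\setminus S$, $A\in\mathcal A$. Choose also a sequence $(s_{A,n})_n$ in $A$ converging to $t_A$.

Put $S'=\{t_A;\,A\in\mathcal A\}$ and $W=S\cup S'$. Declare the points of $S$ isolated, and take the sets $\{t_A\}\cup\{s_{A,n};\,n\ge n_0\}$ as basic neighborhoods of $t_A$. This topology is locally compact and finer than the Euclidean one. For a non-empty compact set $E\subset\Q$, let
\[
\X_E=(S\times E)\cup(S'\times\Q),
\]
which is closed in $W\times\Q$. Let $\X_0$ be the topological sum of all the spaces $\X_E$. Labelling the $\mathfrak c$ summands by distinct points of $[0,1]$, we obtain a continuous injection of $\X_0$ into $[0,1]^2\times\Q$. So $\X_0$ is locally compact and quasi-Polish.

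By Theorem \ref{thm: upper} and Lemma \ref{lemma: countable}, it remains to show that $\acat_H(\Y)\le m$ whenever there is a countable $m$-universal family $\Phi\subset C(\X_0,\Y)$. Fix a non-empty compact set $C\subset\Y$ and $\eta>0$, and put $E=H(C)$. For $s\in S$, the set $\K_s=\{s\}\times E\subset\X_E$ is compact and open in $\X_0$. Hence the map $g_s$ which equals $H^{-1}(z)$ at $(s,z)\in\K_s$, and is constant outside $\K_s$, is continuous.

For each $s$, some $m$-tuple from $\Phi$ satisfies \eqref{eq: m-universal} for $g_s$, $\K_s$ and $\eta$. There are only countably many tuples, so one tuple $(h_1,\dots,h_m)$ serves an uncountable set of points $s$. A countable Euclidean dense subset $A$ of that set belongs to $\mathcal A$. Thus
\[
\min_i d_H\big(h_i(s_{A,n},H(y)),y\big)<\eta,\qquad y\in C,\ n\in\N.
\]
Letting $n\to\infty$ in $\X_E$, we obtain \eqref{eq: acat} for the decoders $D_i(z)=h_i(t_A,z)$, which are defined on all of $\Q$.
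\end{proof}

\subsection{The optimal number of experts: compact neighborhood retracts}

\begin{proposition}\label{prop: cat}
Let $\Y$ be compact and metrizable.
\begin{enumerate}
\item If $\Y$ retracts onto a connected ANR $\Y_0$, then $\acat_H(\Y)\ge\cat(\Y_0)$.
\item If $\Y$ is a connected ANR, then $\acat_H(\Y)=\cat(\Y)$. Moreover, the approximation in Theorem \ref{thm: upper} can be achieved with a single list of $\cat(\Y)$ decoders, independent of $\X$, $g$, $\K$ and $\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $r$ be the retraction, and let $\varepsilon_0$ be a homotopy radius of $(\Y_0,d_H)$. Suppose that $m=\acat_H(\Y)$ is finite, and take decoders satisfying \eqref{eq: acat} for $C=\Y$. Since $r$ is uniformly continuous, for small $\eta$ the open sets
\[
U_i=\{y\in\Y_0;\,d_H(r(D_i(H(y))),y)<\varepsilon_0\}
\]
cover $\Y_0$. By (T1), the inclusion of $U_i$ into $\Y_0$ is homotopic to a map which factors through the contractible space $\Q$. So $\cat(\Y_0)\le m$.

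(2) The number $m=\cat(\Y)$ is finite by (T1) and compactness. Shrink an open cover realizing it to a closed cover $A_1,\dots,A_m$. The map $H^{-1}:H(A_i)\to\Y$ is null-homotopic, so by (T2) it extends to a decoder $D_i$. These decoders satisfy \eqref{eq: acat} with $C=\Y$ and $\eta=0$. They can therefore be used in the proof of Theorem \ref{thm: upper} for every $\varepsilon$, and $\acat_H(\Y)\le m$. The reverse inequality is (1).
\end{proof}

\begin{example}
For the unit sphere in $\R^n\times\R$, the maps
\[
D_\pm(v,t)=\frac{\big(v,\pm\max\{\pm t,1-|v|\}\big)}{\big|\big(v,\pm\max\{\pm t,1-|v|\}\big)\big|}
\]
are continuous on all of $\R^{n+1}$, and each fixes a closed hemisphere pointwise. If $H$ is a similarity into $\Q\cap\R^{n+1}$, they give two explicit decoders, after composition with $\Pi_{n+1}$ and the inverse similarity.

At the other extreme, the compact connected group $\mathbb T^\N$ retracts onto every $\mathbb T^n$. Hence $\ex(\X_0,\mathbb T^\N)=\infty$.
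\end{example}

\subsection{Input spaces on which one expert is enough}

The first part of the next proposition is essentially Michael's theorem \cite{Michael}. The second is the $\Y$-valued counterpart of \cite[Propositions 5.5 and 5.6]{Gal}; the necessity of its homotopy condition is in the spirit of \cite{KP}.

\begin{proposition}\label{prop: one expert}
\begin{enumerate}
\item If $\X$ is separable and metrizable, then $\ex(\X,\Y)=1$ for every quasi-Polish $\Y$.
\item Let $\X$ be Tychonoff, and let $\Y$ be a compact connected ANR with more than one point. Then $\ex(\X,\Y)=1$ if and only if $\X$ is quasi-Polish and there is a countable set $\mathcal H\subset C(\X,\Y)$ such that, for each $g\in C(\X,\Y)$ and compact $\K\subset\X$, some $h\in\mathcal H$ satisfies $h|_\K\simeq g|_\K$. In particular, $\ex(\X,\Y)=1$ if $\X$ is quasi-Polish and contractible.
\end{enumerate}
\end{proposition}
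\begin{proof}
(1) Fix countable bases of $\X$ and of $(\Y,d_H)$. For each finite list of pairs $(U_j,O_j)$ of basic sets, choose $h\in C(\X,\Y)$ with $h(U_j)\subset O_j$ for all $j$, if there is one. Given $g$, $\K$ and $\varepsilon$, cover $\K$ by finitely many basic sets $U_j$ with $g(U_j)\subset O_j$, where $O_j$ is basic and has diameter less than $\varepsilon$. The map chosen for this list is within $\varepsilon$ of $g$ on $\K$.

(2) Let $\Phi$ be countable and dense in $C(\X,\Y)$. By (T1) we may take $\mathcal H=\Phi$. Since $\Y$ contains a non-constant path and $\X$ is Tychonoff, $C(\X,\Y)$ separates the points of $\X$. So does $\Phi$, by density. The coordinates of the maps $H\circ h$, $h\in\Phi$, then show that $\X$ is quasi-Polish.

Conversely, let $h\in\mathcal H$ be homotopic to $g$ on $\K$. The map $(F,h)$ embeds $\K$ in $\Q\times\Y$. Under this embedding, $g|_\K$ is homotopic to the restriction of the projection onto $\Y$. By (T2), there is $D\in C(\Q\times\Y,\Y)$ with $g=D\circ(F,h)$ on $\K$. Letting $h$ run through $\mathcal H$ and $D$ through a countable dense subset of $C(\Q\times\Y,\Y)$, we obtain a countable dense family. If $\X$ is contractible, one constant map suffices for $\mathcal H$.
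\end{proof}

\section{On the necessity of several experts in non-separable Banach spaces}\label{sec: open}

The proof of Theorem \ref{thm: lower general} exploits the local structure of $\X_0$. We now show that, for compact connected ANR targets, the same lower bound holds on a space which is locally a Banach space.

\begin{theorem}\label{thm: open}
Every non-separable Banach space $B$ has a connected open subset $\X$ with the following property. Let $(\Y,d)$ be a compact connected metric ANR with homotopy radius $\varepsilon_0$, and let $\Phi\subset C(\X,\Y)$ be stable. Then there are $g\in C(\X,\Y)$ and a compact set $\K\subset\X$ such that
\[
\max_{x\in\K}\ \min_{1\le i\le m}d(h_i(x),g(x))\ge\varepsilon_0
\]
whenever $1\le m<\cat(\Y)$ and $h_1,\dots,h_m\in\Phi$.
\end{theorem}

The homotopy-theoretic ingredient is the next result, which is proved in the Appendix. We make no assumption on the fundamental group.

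\begin{theorem}\label{thm: nilpotence}
Let $Z$ be a finite connected based simplicial complex, and let $u:Z\to Z$ be a based continuous map. Assume that
\begin{enumerate}
\item[(a)] there is a based continuous map $\mu:Z\times Z\to Z$ whose restrictions to both axes are based homotopic to $u$;
\item[(b)] for all $n\ge1$ and $s\in\pi_n(Z)$, the class $\hur(u_*s)$ has finite order.
\end{enumerate}
Then $u$ is nilpotent.
\end{theorem}

To enforce (b), we use an abelian group with few homomorphisms to $\Z$. Fix a set $\Gamma\subset\{0,1\}^\N$ of cardinality $\aleph_1$, and let $\delta_\alpha\in\Z^\Gamma$, $\alpha\in\Gamma$, be the unit vectors.

\begin{lemma}\label{lemma: group}
There is a subgroup $G\subset\Z^\Gamma$ of cardinality $\aleph_1$, containing all the $\delta_\alpha$, such that every homomorphism $\lambda:G\to\Z$ vanishes at all but countably many $\delta_\alpha$.
\end{lemma}
\begin{proof}
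Let $p_1<p_2<\cdots$ be the primes. For each finite binary word $(t_1,\dots,t_n)$, choose by the Chinese remainder theorem an integer $c(t_1,\dots,t_n)$ congruent to $t_k$ modulo $p_k$ for every $k\le n$. For $\alpha\ne\gamma$ in $\Gamma$, let $\Delta(\alpha,\gamma)$ be the first index at which they differ. Define $z_\alpha\in\Z^\Gamma$ by
\[
z_\alpha(\alpha)=0,\qquad z_\alpha(\gamma)=c(\gamma_1,\dots,\gamma_{\Delta(\alpha,\gamma)})\quad\text{for }\gamma\ne\alpha.
\]
We claim that, if $\Delta(\alpha,\beta)=n$, $\alpha_n=0$ and $\beta_n=1$, then
\begin{equation}\label{eq: divisible}
p_n^{-1}(z_\beta+\delta_\beta-z_\alpha)\in\Z^\Gamma .
\end{equation}
Indeed, if $\gamma$ differs from $\alpha$ before the index $n$, then $\Delta(\alpha,\gamma)=\Delta(\beta,\gamma)$, and the coordinate at $\gamma$ is zero. Otherwise, both $z_\alpha(\gamma)$ and $(z_\beta+\delta_\beta)(\gamma)$ are congruent to $\gamma_n$ modulo $p_n$. This includes the values $z_\alpha(\alpha)=0=\alpha_n$ and $(z_\beta+\delta_\beta)(\beta)=1=\beta_n$.

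Let $G$ be generated by the $\delta_\alpha$, the $z_\alpha$ and the vectors in \eqref{eq: divisible}. Suppose that $\lambda(\delta_\alpha)\ne0$ for uncountably many $\alpha$. Then the pair $(\lambda(z_\alpha),\lambda(\delta_\alpha))$ takes one value $(a,b)$, with $b\ne0$, on an infinite subset of $\Gamma$. This subset contains pairs with arbitrarily large $\Delta$. By \eqref{eq: divisible}, arbitrarily large primes divide $a+b-a=b$, which is impossible.
\end{proof}

\begin{proposition}\label{prop: complex}
There is a connected simplicial complex $L$ with at most $\aleph_1$ vertices and the following property. For every finite connected simplicial complex $Z$ there are continuous maps $k_\alpha:Z\to L$ and $q_\alpha:L\to Z$, $\alpha\in\Gamma$, such that
\begin{enumerate}
\item $q_\alpha\circ k_\alpha\simeq\id_Z$ for every $\alpha$;
\item for each continuous $h:L\to Z$, the map $h\circ k_\alpha$ is nilpotent for all but countably many $\alpha$.
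\end{enumerate}
\end{proposition}
\begin{proof}
Up to isomorphism there are countably many complexes $Z$, and a wedge retracts onto each summand. So it is enough to construct $L$ for one based complex $Z$. By simplicial approximation, each $\pi_n(Z)$ is countable, and so is the set of based homotopy classes of self-maps of $Z$.

\emph{Construction.} Apply (T5) to the product $Z^\Gamma$, obtaining $w:M\to Z^\Gamma$. Let $k_\alpha:Z\to M$ be a based lift, up to based homotopy, of the inclusion of the $\alpha$-th axis. For $\alpha\ne\beta$, lift in the same way the inclusion of the coordinates $\alpha,\beta$ to a map
\[
k_{\alpha\beta}:Z\times Z\to M.
\]
Lifts are unique up to based homotopy, so the restrictions of $k_{\alpha\beta}$ to the two axes are based homotopic to $k_\alpha$ and $k_\beta$. By the homotopy extension property of $(Z\times Z,Z\vee Z)$, we may assume that they are equal to $k_\alpha$ and $k_\beta$.

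The map $w$ identifies $\pi_n(M)$ with $\pi_n(Z)^\Gamma$. We write these groups multiplicatively. For $n\ge1$ and $s\in\pi_n(Z)$, define
\[
\tau_s:G\to\pi_n(M),\qquad\tau_s(a)=\big(s^{a(\gamma)}\big)_{\gamma\in\Gamma}.
\]
Then, also when $n=1$,
\begin{equation}\label{eq: relations}
\tau_s(a+b)=\tau_s(a)\tau_s(b),\qquad\tau_s(\delta_\alpha)=(k_\alpha)_*s .
\end{equation}
Choose a representing sphere for each $s$ and each $\tau_s(a)$, and a based homotopy for each relation in \eqref{eq: relations}. Together with the $k_\alpha$ and $k_{\alpha\beta}$, this gives at most $\aleph_1$ based maps from compact connected spaces into $M$. Each has its image in a finite connected subcomplex containing the base point. Let $L$ be the union of these subcomplexes.

The maps $k_\alpha$ and $k_{\alpha\beta}$ take values in $L$. The chosen spheres define maps $\tau_s:G\to\pi_n(L)$, and \eqref{eq: relations} holds in $\pi_n(L)$. Let $q_\alpha$ be the $\alpha$-th coordinate of $w|_L$. Then (1) holds.

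\emph{Proof of (2).} Nilpotence depends only on the free homotopy class, so we may assume that $h$ is based. Put $u_\alpha=h\circ k_\alpha$. For $n\ge1$, $s\in\pi_n(Z)$ and a homomorphism $\xi:H_n(Z;\Z)\to\Z$, consider the homomorphism
\[
\xi\circ\hur\circ h_*\circ\tau_s:G\to\Z .
\]
Its value at $\delta_\alpha$ is $\xi(\hur((u_\alpha)_*s))$. There are countably many triples $(n,s,\xi)$. By Lemma \ref{lemma: group}, all these values vanish for $\alpha$ outside one countable set. Since $H_n(Z;\Z)$ is finitely generated, $u_\alpha$ then satisfies condition (b) of Theorem \ref{thm: nilpotence}.

The maps $u_\alpha$ fall into countably many based homotopy classes. So, for $\alpha$ outside another countable set, there is $\beta\ne\alpha$ with $u_\beta$ based homotopic to $u_\alpha$. Then $\mu=h\circ k_{\alpha\beta}$ shows that $u_\alpha$ satisfies (a). Theorem \ref{thm: nilpotence} now gives (2).
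\end{proof}

We pass from the complex to an open set by a standard neighborhood construction.

\begin{lemma}\label{lemma: open}
Let $L$ be a connected simplicial complex with at most $\aleph_1$ vertices, and let $B$ be a non-separable Banach space. There are a connected open set $\X\subset B$ and continuous maps $\iota:L\to\X$ and $\rho:\X\to L$ with $\rho\circ\iota\simeq\id_L$.
\end{lemma}
\begin{proof}
By (T4), we may assume that $B=\ell^1(I)$, where $I$ is uncountable and contains the vertices of $L$. Put $t(x)=\frac12\sup_{v\in I}x_v$. If $t(x)>0$, the set $S(x)=\{v;\,x_v\ge t(x)\}$ is finite and non-empty. Only finitely many coordinates exceed $t(x)/2$, so $\sup_{v\notin S(x)}x_v<t(x)$. Since $t$ is continuous, it follows that $S(x')\subset S(x)$ for all $x'$ near $x$. Hence
\[
U=\{x;\,t(x)>0\text{ and }S(x)\text{ spans a simplex of }L\}
\]
is open.

For $x\in U$, let $\rho(x)\in L$ have barycentric coordinates proportional to $\max\{x_v-t(x),0\}$. Near $x$, this map takes values in the single simplex spanned by $S(x)$, so it is continuous. Let $\iota:L\to U$ send a point to its vector of barycentric coordinates. It is continuous on each simplex, hence on $L$. The point $\rho(\iota(y))$ lies in the smallest simplex containing $y$, so the straight line homotopy joins $\rho\circ\iota$ to the identity. Take for $\X$ the component of $U$ which contains $\iota(L)$.
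\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: open}]
Take $L$ from Proposition \ref{prop: complex}, and $\X$, $\iota$, $\rho$ from Lemma \ref{lemma: open}. Given $\Y$, choose by (T3) a finite connected simplicial complex $Z$ and mutually inverse homotopy equivalences $a:Z\to\Y$ and $b:\Y\to Z$.

Let $\Phi_0$ be a countable dense subfamily of $\Phi$. Since $\Gamma$ is uncountable, Proposition \ref{prop: complex}(2) gives one index $\alpha$ such that $b\circ h\circ\iota\circ k_\alpha$ is nilpotent for every $h\in\Phi_0$. Put
\[
k=\iota\circ k_\alpha,\qquad\K=k(Z),\qquad g=a\circ q_\alpha\circ\rho .
\]
Then $b\circ g\circ k\simeq\id_Z$.

Suppose that $h_1,\dots,h_m\in\Phi$ satisfy $\max_{x\in\K}\min_id(h_i(x),g(x))<\varepsilon_0$. The inequality is strict, so we may assume that all $h_i$ belong to $\Phi_0$. The open sets
\[
U_i=\{z\in Z;\,d(h_i(k(z)),g(k(z)))<\varepsilon_0\}
\]
cover $Z$. Let $j_i:U_i\to Z$ be the inclusion, and put $u_i=b\circ h_i\circ k$. By (T1),
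\[
u_i\circ j_i\simeq b\circ g\circ k\circ j_i\simeq j_i .
\]
By induction, $u_i^N\circ j_i\simeq j_i$ for every $N$. As $u_i$ is nilpotent, $j_i$ is null-homotopic. Therefore $m\ge\cat(Z)=\cat(\Y)$.
\end{proof}

\begin{corollary}\label{cor: dichotomy}
Let $\Y$ be a compact connected ANR, and let $B$ be a Banach space which is quasi-Polish in its norm topology. Then
\[
\max_{\X\subset B\text{ open}}\ex(\X,\Y)=
\begin{cases}
1,&\text{if $B$ is separable},\\
\cat(\Y),&\text{otherwise}.
\end{cases}
\]
In particular, every open subset of $\ell^\infty$ carries a stable dense family of continuous $\Y$-valued maps if and only if $\Y$ is contractible.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm: upper} and \ref{thm: open} with Propositions \ref{prop: cat}(2) and \ref{prop: one expert}(1).
\end{proof}

\begin{example}
Let $\X\subset\ell^\infty$ be given by Theorem \ref{thm: open}. For a round sphere $S^n$, $n\ge1$, the injectivity radius equals the diameter. So, for every stable family in $C(\X,S^n)$, there are $g$ and $\K$ such that each member of the family returns $-g(x)$ at some $x\in\K$. Two experts achieve any accuracy.

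For $SO(3)$, with the rotation angle as distance, the injectivity radius is $\pi$. Three experts therefore have the largest possible worst-case error, while four achieve any accuracy.
\end{example}

\begin{remark}
Both hypotheses on the experts are needed for the lower bounds on quasi-Polish spaces. If an expert only had to be continuous near $\K$, then for a compact ANR $\Y$ one could compose an encoder with a neighborhood retraction onto $H(\Y)$.

If continuity in the parameters were dropped, one expert with one real parameter would suffice. Indeed, a quasi-Polish space has at most $\mathfrak c$ compact subsets, and the restrictions of continuous maps to each of them form a separable set. So $C(\X,\Y)$ has a dense subset of cardinality at most $\mathfrak c$.
\end{remark}

\section{Appendix}

We prove Theorem \ref{thm: nilpotence}. A connected based CW complex is called \emph{simple} if its fundamental group is abelian and acts trivially on all higher homotopy groups. We quote two classical results.

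\begin{enumerate}
\item[(A1)] A simple complex $T$ admits a map to a simple complex $T_{\mathbb Q}$ which induces the canonical homomorphism $A\to A\otimes\mathbb Q$ on each homotopy group and on each reduced integral homology group \cite[Chapter II, Theorems 3A and 3B]{HMR}.
\item[(A2)] (Borel) Let $A$ be a finite-dimensional, associative, graded-commutative algebra over $\Fp$, graded by the non-negative integers, with $A^0=\Fp$. Suppose that there is a homomorphism of graded algebras $\Psi:A\to A\otimes A$ such that, for every $x$ of positive degree,
\[
\Psi(x)-x\otimes1-1\otimes x\in A^{>0}\otimes A^{>0}.
\]
Then, as an algebra, $A$ is a tensor product of exterior algebras on one generator of odd degree and of algebras $\Fp[x]/(x^{p^j})$, where $j\ge1$ and $\deg x$ is even if $p$ is odd. Coassociativity is not required. See \cite[Th\'eor\`eme 6.1]{Borel} and \cite[Section 3.C]{Hatcher}.
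\end{enumerate}
Each factor in (A2) has Euler characteristic $0$ or $p^j$. Hence, in the situation of (A2),
\begin{equation}\label{eq: Euler}
A\ne\Fp\quad\Longrightarrow\quad\chi(A):=\sum_n(-1)^n\dim A^n\equiv0\pmod p .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm: nilpotence}]
We may assume that $u$ is cellular. Let $T$ be the reduced mapping telescope of
\[
Z\xrightarrow{\,u\,}Z\xrightarrow{\,u\,}Z\xrightarrow{\,u\,}\cdots .
\]
Each finite stage of $T$ deformation retracts onto its last copy of $Z$, and each compact subset of $T$ lies in a finite stage. So the homotopy and homology groups of $T$ are the direct limits of those of $Z$ under $u_*$. These identifications respect the action of $\pi_1$ and the Hurewicz homomorphisms. We show that $T$ is contractible.

\emph{Step 1: $T$ is simple.} Let $a\in\pi_1(Z)$ and $s\in\pi_n(Z)$, $n\ge1$. In $Z\times Z$, the element $(a,1)$ acts trivially on $(1,s)$, where for $n=1$ the action is conjugation. Applying $\mu_*$, we see that $u_*a$ acts trivially on $u_*s$. An element of $\pi_1(T)$ and an element of $\pi_n(T)$ are represented at a common stage by some $a$ and $s$, and at the next stage by $u_*a$ and $u_*s$. So $T$ is simple.

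\emph{Step 2: $T$ is rationally acyclic.} By (b), all Hurewicz homomorphisms of $T$ have torsion image. By (A1), all Hurewicz homomorphisms of $T_{\mathbb Q}$ vanish. Since $\pi_1(T_{\mathbb Q})$ is abelian, the Hurewicz theorem shows inductively that all homotopy groups and reduced homology groups of $T_{\mathbb Q}$ are zero. Thus $\widetilde H_*(T;\mathbb Q)=0$.

The space $\widetilde H_*(Z;\mathbb Q)$ is finite-dimensional, so $u_*$ is a nilpotent endomorphism of it. The Lefschetz numbers therefore satisfy
\begin{equation}\label{eq: Lefschetz}
\Lambda(u^N)=1,\qquad N\in\N.
\end{equation}

\emph{Step 3: $T$ is acyclic modulo every prime $p$.} The ring $H^*(Z;\Fp)$ is finite, so $E=(u^N)^*$ is idempotent for some $N\in\N$. Its image $A$ is a graded subalgebra with $A^0=\Fp$.

The map $\nu=u^{N-1}\circ\mu$ restricts on both axes to maps homotopic to $u^N$. By the K\"unneth formula, for $x\in A$ of positive degree, $\nu^*x$ is the sum of
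\[
Ex\otimes1+1\otimes Ex=x\otimes1+1\otimes x
\]
and of tensors whose two factors have positive degree. Hence $\Psi=(E\otimes E)\circ\nu^*|_A$ satisfies the hypothesis of (A2).

The trace of an idempotent over $\Fp$ is its rank modulo $p$. By the Hopf trace formula, the Lefschetz numbers over $\mathbb Q$ and over $\Fp$ are computed from the same integer matrices on cellular chains. Using \eqref{eq: Lefschetz}, we obtain
\[
\chi(A)\equiv\sum_n(-1)^n\operatorname{tr}\big(E|_{H^n(Z;\Fp)}\big)\equiv\Lambda(u^N)=1\pmod p .
\]
By \eqref{eq: Euler}, $A=\Fp$. So $u^N$ induces zero on reduced cohomology modulo $p$, and by duality on reduced homology. It follows that $\widetilde H_*(T;\Fp)=0$.

\emph{Step 4: conclusion.} Steps 2 and 3 give $\widetilde H_*(T;\Z)=0$, by \cite[Corollary 3A.7]{Hatcher}. By Step 1, $\pi_1(T)=H_1(T;\Z)=0$. The theorems of Hurewicz and Whitehead show that $T$ is contractible.

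A null-homotopy of the first copy of $Z$ in $T$ has compact image, so it lies in a finite stage. Composing it with the retraction of that stage onto its last copy of $Z$, we obtain a null-homotopy of an iterate of $u$.
\end{proof}

\begin{remark}
Neither hypothesis of Theorem \ref{thm: nilpotence} can be omitted: the identity of $S^1$ satisfies (a), and the identity of $\R P^2$ satisfies (b). The passage to an iterate is also needed. On $Z=S^3\vee S^4$, let $u$ collapse $S^3$ and send $S^4$ to $S^3$ by the suspended Hopf map. Then $u$ is not null-homotopic and vanishes on reduced homology. It satisfies (a) with $\mu(z,z')=u(z)u(z')$, the product being taken in the group $S^3$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BDG}
F.~E. Benth, N.~Detering, and L.~Galimberti.
\newblock Neural networks in Fr\'echet spaces.
\newblock {\em Ann. Math. Artif. Intell.}, 91:75--103, 2023.

\bibitem{Borel}
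A.~Borel.
\newblock Sur la cohomologie des espaces fibr\'es principaux et des espaces homog\`enes de groupes de Lie compacts.
\newblock {\em Ann. of Math.}, 57:115--207, 1953.

\bibitem{CLOT}
O.~Cornea, G.~Lupton, J.~Oprea, and D.~Tanr\'e.
\newblock {\em Lusternik--Schnirelmann Category}.
\newblock American Mathematical Society, 2003.

\bibitem{Cybenko}
G.~Cybenko.
\newblock Approximation by superpositions of a sigmoidal function.
\newblock {\em Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{vD}
E.~K. van Douwen.
\newblock A technique for constructing honest locally compact submetrizable examples.
\newblock {\em Topology Appl.}, 47:179--201, 1992.

\bibitem{Gal}
L.~Galimberti.
\newblock Neural networks in non-metric spaces.
\newblock arXiv:2406.09310, 2024.

\bibitem{GS}
R.~G\"obel and S.~Shelah.
\newblock Indecomposable almost free modules: the local case.
\newblock {\em Canad. J. Math.}, 50:719--738, 1998.

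\bibitem{Hatcher}
A.~Hatcher.
\newblock {\em Algebraic Topology}.
\newblock Cambridge University Press, 2002.

\bibitem{HMR}
P.~Hilton, G.~Mislin, and J.~Roitberg.
\newblock {\em Localization of Nilpotent Groups and Spaces}.
\newblock North-Holland, 1975.

\bibitem{Hornik}
K.~Hornik.
\newblock Approximation capabilities of multilayer feedforward networks.
\newblock {\em Neural Networks}, 4:251--257, 1991.

\bibitem{Hu}
S.-T. Hu.
\newblock {\em Theory of Retracts}.
\newblock Wayne State University Press, 1965.

\bibitem{KP}
A.~Kratsios and L.~Papon.
\newblock Universal approximation theorems for differentiable geometric deep learning.
\newblock {\em J. Mach. Learn. Res.}, 23, 2022.

\bibitem{Michael}
E.~Michael.
\newblock On a theorem of Rudin and Klee.
\newblock {\em Proc. Amer. Math. Soc.}, 12:921, 1961.

\bibitem{Noble}
N.~Noble.
\newblock The density character of function spaces.
\newblock {\em Proc. Amer. Math. Soc.}, 42:228--233, 1974.

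\bibitem{Schwarz}
A.~S. Schwarz.
\newblock The genus of a fiber space.
\newblock {\em Amer. Math. Soc. Transl. (2)}, 55:49--140, 1966.

\bibitem{Smale}
S.~Smale.
\newblock On the topology of algorithms, I.
\newblock {\em J. Complexity}, 3:81--89, 1987.

\bibitem{Specker}
E.~Specker.
\newblock Additive Gruppen von Folgen ganzer Zahlen.
\newblock {\em Portugaliae Math.}, 9:131--140, 1950.

\bibitem{Tor}
H.~Toru\'nczyk.
\newblock Characterizing Hilbert space topology.
\newblock {\em Fund. Math.}, 111:247--262, 1981. Correction: 125:89--93, 1985.

\bibitem{Vidossich}
G.~Vidossich.
\newblock A remark on the density character of function spaces.
\newblock {\em Proc. Amer. Math. Soc.}, 22:618--619, 1969.

\bibitem{Warner}
S.~Warner.
\newblock The topology of compact convergence on continuous function spaces.
\newblock {\em Duke Math. J.}, 25:265--282, 1958.

\bibitem{West}
J.~E. West.
\newblock Mapping Hilbert cube manifolds to ANR's: a solution of a conjecture of Borsuk.
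\newblock {\em Ann. of Math.}, 106:1--18, 1977.

\bibitem{XL}
S.~Xiang and H.~Li.
\newblock Revisiting the continuity of rotation representations in neural networks.
\newblock arXiv:2006.06234, 2020.

\end{thebibliography}

\end{document}
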